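\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\textbf{Tax-Financed Eradication Can Require Exponentially Many Recessions in a Multi-Group\\ Macroeconomic-Epidemiological Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the SIS economy of La Torre, Malik and Marsiglio, in which an income tax pays for prevention and treatment under a balanced budget, when there are $n$ population groups and the tax rate has a ceiling. We construct economies in which eradication is feasible under a ceiling $\tau$, yet every eradicating policy under the ceiling $k\tau$ goes through $2^{\Omega(n/(k\log 2k))}$ recessions, each destroying at least three quarters of output. This holds for integers $k$ from $1$ up to order $n/\log n$. The range is optimal up to the logarithm, since the ceiling $n\tau$ always permits eradication with no fall in output. When the basic reproduction number is below two, approximating the least sufficient ceiling is PSPACE-complete for every fixed factor strictly between one and two, and NP-hard for every constant factor. The examples are worst cases, with very unequal group sizes and transmission rates. Their transmission matrices are triangular with reproduction number below two, a class for which the same problem with an exogenous budget has a closed-form solution and needs no recession.
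\end{abstract}

\section{Introduction}

Health programs are paid for out of income, and an infectious disease lowers income. A government which fights an epidemic therefore changes the resources that it will have for fighting it later. La Torre et al.\ (2020) build this feedback into the susceptible-infected-susceptible (SIS) model. Only healthy individuals produce, and the tax collected at each date is spent at that date on prevention or treatment. Along the saddle paths that they analyze, prevalence falls steadily to zero and output rises. Our goal is to determine how far this picture extends when the population consists of several groups.

Much of the related literature takes resources as given. Rowthorn and Toxvaerd (2012) study both instruments in a single population. Rowthorn et al.\ (2009) and Anderson et al.\ (2012) divide a fixed treatment budget among populations, and Preciado et al.\ (2014) compute optimal static allocations on networks. For stochastic epidemics on bounded-degree graphs, Drakopoulos et al.\ (2014, 2017) relate the budget needed for fast extinction to the cutwidth. Their policy follows a monotone sequence of cures, in line with the theorem that recontamination does not help in graph searching (LaPaugh, 1993; Bienstock and Seymour, 1991). Finding the best sequence is NP-hard, and Yi et al.\ (2026) give approximation algorithms. The closest work with endogenous resources is B\"ottcher et al.\ (2015), where a curing budget generated by the healthy produces explosive outbreaks under a fixed spending rule. We know of no earlier lower bound on the number of downturns that a tax-financed planner must accept, or on the complexity of that planner's problem.

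We keep the technology, the common recovery rate, the two instruments, their bounds and their unit costs from La Torre et al.\ (2020). We replace the infectivity rate by a matrix, as in Lajmanovich and Yorke (1976), and we put a ceiling on the tax rate. Our main result (Proposition \ref{p:main}) gives, for all positive integers $m$ and $k$, an economy with $n=O(mk\log 2k)$ groups in which eradication is feasible under a ceiling $\tau$, but requires $2^m-1$ deep recessions even under the ceiling $k\tau$. In the other direction, the ceiling $n\tau$ always removes the need for recessions (Proposition \ref{p:n}). The same construction shows that the least sufficient ceiling is PSPACE-hard to approximate within any fixed factor below two, and we match this with a polynomial-space algorithm for reproduction numbers below two (Proposition \ref{p:complexity}). In our examples infection passes between groups in one direction only, and with an exogenous budget the problem would be elementary (Proposition \ref{p:exo}). The difficulty thus comes from the feedback between health and income.

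The mechanism is as follows. Some groups can be cured only during a boom, when revenue is high, although they can be kept healthy cheaply afterwards. A boom occurs when certain slowly adjusting groups are healthy at the same time, and no boom raises enough revenue to sustain itself. Each large boom must then be prepared by two rounds of smaller ones, as in a binary counter. The combinatorial side of the construction is inspired by pebble games, in particular by the encoding of quantified formulas in Gilbert et al.\ (1980).

Section \ref{s:base} presents the epidemic model and solves the exogenous benchmark, and section \ref{s:tax} introduces tax financing. Section \ref{s:family} constructs our economies. Section \ref{s:treat} shows what treatment can achieve in them, while section \ref{s:both} bounds what any mix of the two instruments can achieve. Sections \ref{s:rec} and \ref{s:comp} derive the results on recessions and on computation, and section \ref{s:conc} concludes. Each proposition is stated after its proof.

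\section{The Baseline Multi-Group SIS Model}\label{s:base}

There are $n$ groups of sizes $N_i>0$. A share $I_i$ of group $i$ is infected and a share $S_i=1-I_i$ is susceptible. We choose the unit of time so that the natural recovery rate is one. Given a nonnegative matrix $\alpha$, the dynamics are
\begin{equation}\label{e:sis}
\dot I_i=(1-p_i)S_i\lambda_i(I)-(1+v_i)I_i,\qquad \lambda_i(I)=\sum_j\alpha_{ij}I_j .
\end{equation}
A \emph{policy} consists of measurable prevention and treatment rates $p_i(t),v_i(t)\in[0,1]$. It spends $e_i=N_i(p_iS_i+v_iI_i)$ on group $i$ and $E=\sum_ie_i$ in total. It \emph{eradicates} the disease if $I(t)\to0$.

Throughout, $I(0)$ is an endemic state, that is, a steady state of the uncontrolled system with all components positive. An \emph{economy} is a triple $(N,\alpha,I(0))$. Its basic reproduction number $\mathcal R_0$ is the spectral radius of $\alpha$. We call it \emph{one-way} if $\alpha_{ij}=0$ for $j>i$, in which case $\mathcal R_0=\max_i\alpha_{ii}$.

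It is convenient to describe a policy by \emph{allowances} $P_i,Q_i\ge0$, setting $p_iS_i=\min\{S_i,P_i\}$ and $v_iI_i=\min\{I_i,Q_i\}$. Then $\dot I_i=f_i(I;P_i,Q_i)$, where
\[
f_i(x;P,Q)=(1-x_i-P)^+\lambda_i(x)-x_i-\min\{x_i,Q\}.
\]
We have $e_i\le N_i(P_i+Q_i)$, and every policy has such a description with equality. The function $f_i$ is locally Lipschitz, nondecreasing in $x_j$ for $j\ne i$, and convex and nonincreasing in $(P,Q)$. The comparison principle for cooperative systems therefore applies: a subsolution which starts below a supersolution stays below it (Smith, 1995). In particular $I(t)\le I(0)$ under every policy.

As a benchmark, take a one-way economy with $\mathcal R_0<2$ and an exogenous constraint $E\le B$. Define
\[
B^*=\max_{i:\,\alpha_{ii}>1}\frac{N_i(\alpha_{ii}-1)^2}{4\alpha_{ii}} .
\]
Suppose that $B<B^*$, and let $i$ attain the maximum. The steady state condition gives $I_i(0)\ge1-1/\alpha_{ii}$. When $I_i$ is near $(\alpha_{ii}-1)/(2\alpha_{ii})$ we have $\alpha_{ii}I_i\le1$, and so
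\[
\dot I_i\ge\alpha_{ii}I_i(1-I_i)-I_i-B/N_i>0 .
\]
Hence $I_i$ never falls below that level.

Suppose instead that $B^*<b<B$. Give group $i$ the treatment allowance $b/N_i$ from a date $t_i$ onwards, where $t_1<t_2<\dots$. For $0<x\le1$ we have $\alpha_{ii}x(1-x)-x-\min\{x,b/N_i\}<0$, so $I_i\to0$ by induction on $i$. Spending on groups $1,\dots,i$ then tends to zero, and we choose $t_{i+1}$ so late that it stays below $B-b$ afterwards. The budget is respected. Since the allowances are nondecreasing in time and $I(s)\le I(0)$, comparison gives $I(t+s)\le I(t)$ for all $s,t\ge0$. We have proved the following.

\begin{proposition}\label{p:exo}
Consider a one-way economy with $\mathcal R_0<2$ and an exogenous budget $B$. If $B<B^*$, eradication is impossible. If $B>B^*$, treatment alone achieves it with every $I_i$ nonincreasing.
\end{proposition}

With a fixed budget, then, the planner works through the groups from upstream to downstream and never gives up ground.

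\section{The Tax-Financed Model}\label{s:tax}

Output is now $Y=\sum_iN_iS_i$, and a balanced budget requires the tax rate $E/Y$. A \emph{$\tau$-policy} is a policy with $E\le\tau Y$ at almost every date. The ceiling $\tau$ may reflect limited fiscal capacity. The same constraint also describes an economy which can tax all income, but whose workers produce only $\tau$ units each. A \emph{recession} is an interval $[s,t]$ with $Y(t)\le Y(s)/4$, and we count only recessions that do not overlap.

Let $\bar I=1-Y/\sum_iN_i$ be aggregate prevalence. Let $\bar p$ be the average prevention rate among susceptibles and $\bar v$ the average treatment rate among infecteds. The social cost of La Torre et al.\ (2020), with discount rate $\rho>0$, becomes
\[
\mathcal C=\int_0^\infty\frac{\bar I^2(1+\bar p+\bar v)^2}{2}\,e^{-\rho t}dt .
\]
We use only the fact that the instantaneous loss lies between $\bar I^2/2$ and $9\bar I^2/2$.

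We first bound the extra taxation needed to avoid recessions. Let every group spend up to $\tau Y$ on itself, divided between the instruments so as to lower its own prevalence as fast as possible. This is an $n\tau$-policy, and its trajectory solves $\dot x=G(x)$ with
\[
G_i(x)=\min_{0\le\omega\le1}f_i\Big(x;\frac{\omega\tau Y(x)}{N_i},\frac{(1-\omega)\tau Y(x)}{N_i}\Big).
\]
The field $G$ is Lipschitz, and it is cooperative because $Y$ decreases in $x$. Since $G(I(0))\le0$, the trajectory is nonincreasing. Every $\tau$-policy satisfies $\dot I\ge G(I)$, and hence $I(t)\ge x(t)$. This gives the next result.

\begin{proposition}\label{p:n}
In any economy with $n$ groups, if some $\tau$-policy eradicates the disease, then some $n\tau$-policy eradicates it with every $I_i$ nonincreasing, and thus with output nondecreasing.
\end{proposition}

For $n=1$, a steady recovery is available whenever eradication is. We now show that for large $n$ a factor only slightly smaller than $n$ can leave the planner very far from a steady recovery.

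\section{A Family of Economies}\label{s:family}

Our economies simulate a scheduling puzzle. A \emph{scheme} has a finite nonempty set $U$ of \emph{tasks}. Each task $u$ has an integer \emph{rank} $r(u)$ and a \emph{level} $\ell(u)\in\{1,\dots,L-1\}$. There are also nonempty families $\mathcal Z_1,\dots,\mathcal Z_L$ of subsets of $U$, such that $\mathcal Z_1=\{\emptyset\}$ and each member of $\mathcal Z_{\ell+1}$ contains a member of $\mathcal Z_\ell$. A set $A\subseteq U$ \emph{reaches level $\ell$} if it contains a member of $\mathcal Z_\ell$, in which case it reaches all lower levels too. If $A$ reaches level $\ell(u)$, we may \emph{perform} $u$, which replaces $A$ by
\[
\{u\}\cup\{u'\in A:r(u')>r(u)\}.
\]
The scheme is \emph{solvable} if such moves lead from $\emptyset$ to a set which reaches level $L$.

Fix a scheme and a rational number $\kappa\ge1$, the factor by which we shall relax the ceiling. Let $c=\max_\ell|\mathcal Z_\ell|$, let $g$ be the largest number of tasks of one level, and set
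\begin{gather*}
k=\lfloor\kappa\rfloor,\qquad \eta=\frac{k+1-\kappa}{10(k+1)}\le\frac1{20},\qquad d=\Big\lceil\log_2\frac{64(k+1)cg}{\eta}\Big\rceil,\qquad J=dL,\qquad q=64(k+1)c,\\
M=|U|+qJ,\qquad K=\big\lceil100\cdot2^{|U|}M(k+1)c\,2^{J+2}/\eta\big\rceil,\qquad \beta=K^{-5},\qquad\theta=K^{-1}.
\end{gather*}
To the tasks we add $qJ$ \emph{auxiliaries}, arranged in \emph{rungs} $1,\dots,J$ of $q$ each. Tasks and auxiliaries together are the $M$ \emph{units}. The auxiliaries receive the distinct ranks $1,\dots,qJ$, with the highest in rung $1$, the next highest in rung $2$, and so on. We relabel the ranks of the tasks within $\{qJ+1,\dots,M\}$, preserving order and ties. Put $\varepsilon_u=K^{-20r(u)}$.

The \emph{source} is a group with endemic prevalence $\xi_0=2^{J-1}\beta$, size $1/(\beta\xi_0)$ and internal infectivity $1/(1-\xi_0)$. No other group infects it. Its prevalence divided by $\xi_0$, denoted by $w$, satisfies
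\begin{equation}\label{e:source}
\dot w=\beta\,[a_0w(1-w)-\tilde e\,],\qquad a_0=\frac{2^{J-1}}{1-\xi_0}\in[2^{J-1},2^J].
\end{equation}
Here and below, $\tilde e=N(pS\lambda+vI)$ refers to the group in question.

A \emph{relay} with parameters $(\xi,\gamma,h)$ is a group infected only by itself and by one parent group, whose endemic prevalence is $\xi'$. It has size $h/(\gamma\xi)$ and internal infectivity $\alpha^\circ=1/(1-\xi)-\gamma$, and the coefficient of its parent is $\gamma\xi/\xi'$. Let $x$ be its prevalence divided by $\xi$, and $x'$ that of the parent divided by $\xi'$. The identity $(1-\xi x)(\alpha^\circ x+\gamma)-x=(1-x)(\gamma+\alpha^\circ\xi x)$ turns (\ref{e:sis}) into
\begin{equation}\label{e:relay}
\dot x=\gamma\,[(1-x)(1+ax)-(1-\xi x)(1-x')-\tilde e/h],\qquad a=\alpha^\circ\xi/\gamma .
\end{equation}
In particular its endemic prevalence is $\xi$. Each unit $u$ has two relays, a \emph{gate} and a \emph{memory}, specified in Table \ref{t}. We write $h_u$ and $a_u$ for the values of $h$ and $a$ at its gate.

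\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|ccc|c|}
\hline
Relay & Variable & Parent & $\xi$ & $\gamma$ & $h$ & Range of $a$\\ \hline
gate of a task $u$ & $z_u$ & source & $2^{d\ell(u)-1}\beta$ & $\beta$ & $1$ & $[2^{d\ell(u)-2},2^{d\ell(u)}]$\\
gate of $u$ in rung $j$ & $z_u$ & source & $\beta/8$ & $\beta$ & $2^{j-2}$ & $[0,1/4]$\\
memory of a unit $u$ & $y_u$ & gate of $u$ & $\varepsilon_u/8$ & $\varepsilon_u$ & $K^3$ & $[0,1/4]$\\ \hline
\end{tabular}
\caption{Parameters of the relays.}\label{t}
\end{table}

The source and the relays form the \emph{core}. The variables $w,z_u,y_u$ start at one and stay in $[0,1]$. Every core group has $\xi\le K^{-4}$ and $\lambda\le\xi/(1-\xi)\le1$. Hence $0\le\tilde e\le e$, with $\tilde e=e$ when only treatment is used. Let $N_*$ be the total size of the core, and define
\[
\tau=(1+2\eta)/N_*\le K^{-2}.
\]

Finally, for each rung $j$ and each $Z\in\mathcal Z_{\lceil j/d\rceil}$ there is a \emph{workforce} $(j,Z)$. This group has size $2^{j+1}/\tau$ and infects no one. It is \emph{fed} by the units of rung $j$ and the tasks of $Z$, meaning that its force of infection is $K^3\sum y_u$, summed over these units. It too starts at its endemic level.

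The economy is one-way, has at most $1+2M+cJ$ groups, and has $\mathcal R_0<1.01$. Its data are rational and, for fixed $\kappa$, computable from the scheme in polynomial time. Write $R=\tau Y$ for the revenue at rate $\tau$. Then
\begin{equation}\label{e:R}
R=R_{\rm core}+\sum_{(j,Z)}2^{j+1}S_{j,Z},\qquad 1+\eta\le R_{\rm core}\le1+2\eta .
\end{equation}
Thus $R\le c\,2^{J+2}$, and every $\kappa\tau$-policy has $E\le\eta K/100$. The bracket in (\ref{e:relay}) equals $x'-x+ax(1-x)+\xi x(1-x')-\tilde e/h$, so under such a policy
\begin{equation}\label{e:mem}
\varepsilon_u(z_u-y_u-K^{-2})\le\dot y_u\le\varepsilon_u(z_u-y_u/2),\qquad|\dot y_u|\le2K^{-20}.
\end{equation}
A memory is therefore roughly a moving average of its gate, and it is slower the higher its rank.

\section{Treatment}\label{s:treat}

Suppose that the scheme is solvable. We construct a $\tau$-policy which eradicates the disease without prevention.

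\paragraph{Serving a unit.} Let $b_u=2^{d\ell(u)}$ for a task and $b_u=2h_u$ for an auxiliary. To \emph{serve} $u$ is to treat its gate, and nothing else, for a time $K/\varepsilon_u$, spending $\min\{b_u,h_uz_u/\beta\}$. Since $h_uz_u/\beta$ is the number of infecteds in the gate, the bound $v\le1$ holds.

Table \ref{t} gives $(1-z)(1+a_uz)\le b_u/(2h_u)$ on $[0,1]$, and $b_u/h_u\ge2$. By (\ref{e:relay}), $\dot z_u\le-\beta$ when spending equals $b_u$, and $\dot z_u\le\beta-(1-\beta a_u)z_u$ otherwise. As $\beta a_u\le K^{-4}$, in both cases $\dot z_u\le-\beta\eta/2$ while $z_u\ge(1+\eta)\beta$. After the first $K^6$ units of time we thus have $z_u\le(1+\eta)\beta$, and spending is at most $(1+\eta)h_u$. By (\ref{e:mem}), $y_u\le4\beta+e^{-K/4}\le5\beta$ during the last unit of time of the service.

\paragraph{The program.} Take a shortest solution of the scheme, which has fewer than $2^{|U|}$ moves. For each move $u$, serve the auxiliaries of rungs $1,\dots,d\ell(u)$ in decreasing order of rank, and then serve $u$. After the last move, serve all the auxiliaries in decreasing order of rank, and start the final stage described below. There are at most $2^{|U|}M\le K$ services.

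Call a unit \emph{fresh} from one unit of time before the end of its service until $K^{11}$ units of time after the next start of either a service of equal or higher rank or the final stage. This period lasts at most $1+K^{20r(u)-18}+K^{11}$. Since $\dot y_u\le K^{-20r(u)}$, a fresh unit has $y_u\le K^{-4}$. Suppose that all the units feeding a workforce of rung $j$ have been fresh for one unit of time. During that time the workforce has $\lambda\le M/K\le0.01$, so $\dot S\ge0.99-S$. At the end of it $S\ge1/2$, and $R\ge2^j$ by (\ref{e:R}).

Now consider a move $u$ from the set $A$. The tasks of $A$ are fresh while the auxiliaries are served, and during the first $K^{11}$ units of time of the service of $u$. So is each auxiliary, once it has been served for this move. Moreover $A$ reaches every level up to $\ell(u)$. While rung $j\ge2$ is served, a workforce of rung $j-1$ therefore ensures $R\ge2^{j-1}$, which covers the spending. The core pays for rung $1$. In the same way $R\ge b_u$ during the first $K^{11}$ units of time of the service of $u$. Afterwards spending is at most $1+\eta\le R_{\rm core}$. The same reasoning covers the last round of auxiliaries, and gives $R\ge2^J$ during the first $K^{11}$ units of time of the final stage.

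\paragraph{The final stage.} Reset the clock. From now on spend $\min\{b_u,z_u/\beta\}$ on treating the gate of each task $u$, and $\min\{b_0,w/\beta\}$ on treating the source, where $b_0=2^{J-1}$. The total is at most $2^{J-1}+2g\,2^{J-d}\le2^J$. Each of these groups has $a\le2b$, $\beta a\le1/2$ and $b\ge2$. Hence both $\beta ax(1-x)$ and $\beta x$ are at most $\frac12\min\{\beta b,x\}$ on $[0,1]$. Since the bracket in (\ref{e:relay}) is at most $x'+ax(1-x)-\tilde e/h$, we obtain
\[
\dot w\le-\beta w,\qquad\dot z_u\le\beta(w-z_u)\quad(u\in U).
\]
Thus $w\le e^{-\beta t}$ and $z_u\le2e^{-\beta t/2}$. Spending is at most $2(|U|+1)e^{-\beta t/2}/\beta$, which is below one for $t\ge K^{11}$. The ceiling is therefore respected forever.

The gates of the auxiliaries satisfy $\dot z_u\le\beta(w-z_u/2)$, as in (\ref{e:mem}). With $\mu=K^{-20M}/4$, successive comparisons give $z_u\le4e^{-\mu t}$ and $y_u\le16e^{-\mu t}$ for every unit, and $I\le K^4e^{-\mu t}$ for every workforce. The services last at most $K^{20M+2}$ in total, so over the whole program $\int\bar I\,dt\le K^{20M+5}$. This establishes the following.

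\begin{proposition}\label{p:yes}
If the scheme is solvable, some $\tau$-policy eradicates the disease by treatment alone, and has $\mathcal C\le K^{20M+6}$ for every $\rho>0$.
\end{proposition}

\section{Prevention and Treatment}\label{s:both}

We now fix an arbitrary $\kappa\tau$-policy, which may use both instruments in all groups at once, and show that it obeys a relaxed form of the rules of the scheme. We extend its trajectory to negative dates by the endemic state with zero controls. A unit is \emph{clean} if $y_u\le\theta$. It is \emph{lost} if $z_u\ge\eta$ and $y_u\ge2\theta$. Both conditions are closed, and all units are lost at date zero.

\paragraph{High revenue requires clean units.} Suppose that a workforce is fed by a unit which is not clean at date $t$. By (\ref{e:mem}), its force of infection is at least $K^2/2$ on $[t-1,t]$. Its size exceeds $1/\tau$, so $pS\le\tau E\le1/(100K)$. On this interval,
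\[
\dot S\le2-\frac{K^2}{2}\Big(S-\frac1{100K}\Big),
\]
which gives $S(t)\le1/K$. All such workforces together contribute at most $\eta$ to $R$. Hence, if every workforce of rung above $j$ is fed by a unit which is not clean, then
\begin{equation}\label{e:Rj}
R\le\bar R_j,\qquad\text{where }\bar R_0=1+3\eta\text{ and }\bar R_j=c\,2^{j+2}\text{ for }j\ge1.
\end{equation}
Put $\Theta_\ell=c\,2^{d(\ell-1)+3}\ge8$. Taking $j=d(\ell-1)$ in (\ref{e:Rj}) shows that the set of clean tasks reaches level $\ell$ whenever $R\ge\Theta_\ell$.

Let $T^*$ be the first date at which $R\ge\Theta_L$, with $T^*=\infty$ if there is none. The population is at least $2^{J+1}/\tau$, so before $T^*$ we have $1-\bar I\le\Theta_L/2^{J+1}=4c\,2^{-d}<0.01$.

\paragraph{Recovering a lost task requires high revenue.} While $R<\Theta_\ell$, the choice of $d$ gives $E\le\eta\,2^{d\ell-3}$. This is strictly less than $a\eta(1-\eta)$ whenever $a\ge2^{d\ell-2}$. Taking $\ell=L$ in (\ref{e:source}), we see that $\dot w>0$ near $w=1-\eta$ before $T^*$. Thus $w\ge1-\eta$ up to $T^*$, and up to that date (\ref{e:relay}) yields
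\begin{equation}\label{e:gate}
\dot z_u\ge\beta\,[1-\eta-z_u+a_uz_u(1-z_u)-e_u/h_u],
\end{equation}
where $e_u$ is the spending on the gate. For a task $u$, the right side is positive near $z_u=\eta$ while $R<\Theta_{\ell(u)}$. Furthermore, (\ref{e:mem}) gives for every unit
\begin{equation}\label{e:low}
\dot y_u\ge\varepsilon_u(z_u-3\theta)\qquad\text{when }y_u<2\theta,
\end{equation}
and $\eta>3\theta$. A lost task therefore stays lost up to and including the first subsequent date at which $R\ge\Theta_{\ell(u)}$.

\paragraph{Cleaning a task forces a slump.} Let a task $u$ be lost at date $s'$ and clean at a later date $t\le T^*$. Let $s''$ be the last date in $[s',t]$ at which $y_u\ge2\theta$, and put $D=t-s''$. By (\ref{e:low}), $D\ge1/(3\varepsilon_u)$. For a unit $u'$ with $r(u')\le r(u)$, integrate the derivative of $\min\{y_{u'},2\theta\}$ and use (\ref{e:low}) to obtain
\[
\int_{s''}^tz_{u'}\,\mathbf 1\{y_{u'}<2\theta\}\le3\theta D+\frac{2\theta}{\varepsilon_{u'}}\le9\theta D .
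\]
The dates at which some such unit has both $y_{u'}<2\theta$ and $z_{u'}\ge\eta$ thus have measure at most $9M\theta D/\eta<D$. Choose any other date $t'\in(s'',t)$. At $t'$, every unit of rank at most $r(u)$ is lost or has $z_{u'}<\eta$. This includes all the auxiliaries. The task $u$ itself is not lost, since $y_u(t')<2\theta$.

Consider now
\[
V=\sum_{u'}h_{u'}(1-\eta-z_{u'})^+,
\]
summed over all units. By (\ref{e:gate}), $\dot V\le\beta(E-V)$ almost everywhere before $T^*$, and in particular $V\le K$. Let $j$ be the largest index of a rung with no lost unit at $t'$, or $j=0$ if there is none. By (\ref{e:mem}), a unit lost at $t'$ is not clean at any date in $[t'-K^6,t']$. So (\ref{e:Rj}) holds throughout this interval, and
\[
V(t')\le\kappa\bar R_j+Ke^{-K}\le\kappa\bar R_j+\eta .
\]
If $j\ge1$, all $q$ gates of rung $j$ are below $\eta$ at $t'$. Then $V(t')\ge q\,2^{j-2}(1-2\eta)\ge2(k+1)\bar R_j$, a contradiction. Hence $j=0$ and $R(t')\le1+3\eta<2$. By the choice of $\eta$,
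\[
V(t')\le\kappa(1+3\eta)+\eta<(k+1)(1-2\eta),
\]
so at most $k$ tasks have their gates below $\eta$. The next proposition collects these facts.

\begin{proposition}\label{p:no}
Fix a $\kappa\tau$-policy. If $T^*=\infty$, then $\bar I\ge0.99$ forever. If $T^*<\infty$, the clean tasks reach level $L$ at $T^*$. Moreover, if a task $u$ is lost at $s$ and clean at $t$, with $0\le s<t\le T^*$, then there are dates $s\le s'<t'<t$ such that:
\begin{itemize}
\item[(a)] at $s'$, the task $u$ is lost, $R\ge8$, and the clean tasks reach level $\ell(u)$;
\item[(b)] at $t'$, we have $R\le2$, at most $k$ tasks of rank at most $r(u)$ are not lost, and $u$ is one of them.
\end{itemize}
\end{proposition}

The interval $[s',t']$ is a recession. Recovering a task takes a boom, and before the task is clean both the boom and almost all the progress on faster tasks are gone.

\section{Taxes vs Recessions}\label{s:rec}

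Let $\kappa=k$ be an integer, and consider the following \emph{counter} scheme. The tasks form blocks $F_1,\dots,F_m$ of $k$ tasks each. Their ranks are distinct and increase from block to block. Write $F_{<\ell}=F_1\cup\dots\cup F_{\ell-1}$. The tasks of $F_\ell$ have level $\ell$, and $\mathcal Z_\ell=\{F_{<\ell}\}$ for $\ell\le L=m+1$.

The scheme is solved by a recursive procedure. To obtain $F_{<\ell+1}$, take the tasks of $F_\ell$ in decreasing order of rank. For each, obtain $F_{<\ell}$ and perform the task. Then obtain $F_{<\ell}$ once more. Since $c=1$, $g=k$ and $d=O(\log 2k)$, the economy has $O(mk\log 2k)$ groups.

Fix a $k\tau$-policy and dates $0\le s\le t\le T^*$. We claim that if each of $F_1,\dots,F_\ell$ contains a lost task at $s$, and all their tasks are clean at $t$, then $[s,t]$ contains $2^\ell-1$ recessions. This is trivial for $\ell=0$. For $\ell\ge1$, apply Proposition \ref{p:no} to a task of $F_\ell$ which is lost at $s$. At $s'$ all of $F_{<\ell}$ is clean. At $t'$ at most $k-1$ tasks of $F_{<\ell}$ are not lost, so each earlier block again contains a lost task. The induction hypothesis applies to both $[s,s']$ and $[t',t]$. Together with $[s',t']$ this gives $2(2^{\ell-1}-1)+1$ recessions, as claimed.

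If $T^*<\infty$, the claim applies to $[0,T^*]$ with $\ell=m$. If $T^*=\infty$, then $\bar I\ge0.99$ forever and $\mathcal C\ge0.49/\rho$, whereas the cost bound in Proposition \ref{p:yes} does not depend on $\rho$. We have reached our main result.

\begin{proposition}\label{p:main}
For all integers $m,k\ge1$ there are a one-way economy with $O(mk\log 2k)$ groups and $\mathcal R_0<1.01$, and a ceiling $\tau<1/k$, with the following properties.
\begin{itemize}
\item[(i)] Some $\tau$-policy eradicates the disease by treatment alone.
\item[(ii)] Every $k\tau$-policy which ever brings aggregate prevalence below $0.99$, and in particular every eradicating one, goes through at least $2^m-1$ recessions.
\item[(iii)] For each $\chi\ge1$ and all sufficiently small $\rho$, so does every $k\tau$-policy whose social cost is at most $\chi$ times the infimum over $k\tau$-policies.
\end{itemize}
\end{proposition}

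With at most $n$ groups, and $k$ at most a small constant times $n/\log n$, the number of recessions is $2^{\Omega(n/(k\log 2k))}$. It is exponential in $n$ for every fixed $k$, and it still exceeds every polynomial for $k=\lfloor n/\log^3n\rfloor$. By Proposition \ref{p:n} none is needed for $k=n$. The worst-case factor by which the ceiling must rise to permit a steady recovery thus lies between order $n/\log n$ and $n$. All these economies satisfy the hypotheses of Proposition \ref{p:exo}, so any exogenous budget above $B^*$ would permit a steady recovery.

\section{Computing the Tax Rate}\label{s:comp}

We finally ask how hard it is to approximate the least sufficient ceiling within a fixed rational factor $\kappa\ge1$. In the problem $\textsc{Erad}_\kappa$ we are given an economy with $\mathcal R_0<2$ and a ceiling $\tau>0$, all data being rationals written in binary. We must answer yes if some $\tau$-policy eradicates the disease, and no if no $\kappa\tau$-policy does. Either answer is allowed otherwise. By Propositions \ref{p:yes} and \ref{p:no}, a reduction need only produce a scheme which is solvable on yes-instances, and for which $T^*<\infty$ is possible only on yes-instances.

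Both of our reductions add conditions to the counter. The tasks are \emph{switches}, of level $1$, and \emph{flags}. The flags form blocks $F_1,\dots,F_m$ of size $k$, with distinct ranks increasing from block to block. Block $F_\ell$ has level $\ell+1$ and comes with a nonempty family $\Gamma_\ell$ of sets of switches. Put $\Gamma_{m+1}=\{\emptyset\}$, $L=m+2$ and
\[
\mathcal Z_{\ell+1}=\{F_{<i}\cup X:\ \ell\le i\le m+1,\ X\in\Gamma_i\}\qquad(1\le\ell\le m+1).
\]
A set reaches level $L$ exactly when it contains all the flags. The members with $i>\ell$ contain $F_\ell$, so Proposition \ref{p:no}(a) has the following consequence.
\begin{itemize}
\item[$(*)$] If a flag of $F_\ell$ is lost at $s$ and clean at a later date $t\le T^*$, then at some date in $[s,t]$ all of $F_{<\ell}$ and all of some $X\in\Gamma_\ell$ are clean.
\end{itemize}

\paragraph{Factors below two.} Let $\kappa<2$, so that $k=1$. It is PSPACE-complete to decide the truth of a quantified Boolean formula $\mathsf Q_\nu x_\nu\cdots\mathsf Q_1x_1\,\psi$ with $\psi$ in conjunctive normal form (Stockmeyer and Meyer, 1973). We list the tasks in stages, in increasing order of rank. Stage $0$ has one flag for each clause, whose family consists of the singletons of the literals of that clause. Stage $j\ge1$ has two switches $x_j,\bar x_j$ of equal rank. If $\mathsf Q_j=\forall$, they are followed by flags $u_j$ and $u_j'$, with families $\{\{x_j\}\}$ and $\{\{\bar x_j\}\}$. For an assignment $\pi$ of $x_{j+1},\dots,x_\nu$, let $\Phi_j(\pi)$ be the formula $\mathsf Q_jx_j\cdots\mathsf Q_1x_1\,\psi$ under $\pi$.

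Suppose that $\Phi_j(\pi)$ is true and that the current set contains the literals true under $\pi$. Then moves in stages at most $j$ can obtain all the flags of these stages. For $j=0$ use the counter procedure. For $j\ge1$, to \emph{establish} a literal means to perform its switch and then run the procedure for $j-1$. If $\mathsf Q_j=\exists$, establish a literal that makes $\Phi_{j-1}$ true. If $\mathsf Q_j=\forall$, establish $x_j$ and perform $u_j$; establish $\bar x_j$ and perform $u_j'$; establish $x_j$ and perform $u_j$; and establish $x_j$ again. A true formula thus gives a solvable scheme.

For the converse, let $0\le s\le t\le T^*$. Suppose that all tasks of stages at most $j$ are lost at $s$, that all flags of these stages are clean at $t$, and that no literal false under $\pi$ is clean during $[s,t]$. We show that $\Phi_j(\pi)$ is true. For $j=0$ this follows from $(*)$.

For $j\ge1$, take any $t_1\in[s,t]$ at which all flags of stages below $j$ are clean. Let $s_1$ be the last date in $[s,t_1]$ at which all tasks of stages below $j$ and at least one of $x_j,\bar x_j$ are lost. That lost literal is never clean in $[s_1,t_1]$. Otherwise Proposition \ref{p:no}(b) would give a later date at which the other literal and all tasks of lower stages are lost. By induction, $\Phi_{j-1}$ is true when $\pi$ is extended by making the lost literal false.

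If $\mathsf Q_j=\exists$, take $t_1=t$. If $\mathsf Q_j=\forall$, apply $(*)$ to $u_j$ to find a date $t_1$ at which $x_j$ is clean as well. The lost literal is then $\bar x_j$, so $\Phi_{j-1}$ holds with $x_j$ true. The flag $u_j'$ gives the other value in the same way. This completes the induction. Taking $j=\nu$ and $[s,t]=[0,T^*]$ shows that the formula is true whenever $T^*<\infty$.

\paragraph{Any constant factor.} It suffices to treat integers $\kappa=k$. By the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), there is a finite alphabet for which the following is NP-hard. Given constraints on pairs of distinct variables, each satisfiable on its own, decide whether one assignment satisfies them all or every assignment satisfies a fraction smaller than $1/k^2$.

Create a switch for each variable and value. The switches of one variable share a rank, these ranks differ between variables, and they exceed the ranks of the flags. Create a block for each constraint, whose family consists of the satisfying pairs of switches. Given a satisfying assignment, we solve the scheme by performing its switches in decreasing order of rank and then running the counter procedure.

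Conversely, let $T^*<\infty$. For each variable $x$, let $s_x$ be the last date in $[0,T^*]$ at which every block has a lost flag and at most $k$ switches of $x$ are not lost. Date zero qualifies. Call the switches of $x$ not lost at $s_x$ its \emph{list}. No other switch of $x$ is clean in $[s_x,T^*]$, since Proposition \ref{p:no}(b) would then give a later qualifying date. By $(*)$ applied on $[\max_xs_x,T^*]$, each constraint is satisfied by a pair from the lists. Independent uniform choices from the nonempty lists therefore satisfy an expected fraction of at least $1/k^2$ of the constraints.

\paragraph{An upper bound.} Let $\kappa>1$, and take any economy with $\mathcal R_0<2$. For $\sigma>0$ put
\[
\varphi=\sigma(2\,\mathrm{Id}-\alpha)^{-1}\mathbf 1,\qquad\zeta=\sum_iN_i\varphi_i .
\]
The Neumann series gives $\varphi_i\ge\sigma/2$. Choose $\sigma$, with polynomially many bits, so that all $\varphi_i\le1/2$ and $(3+\kappa\tau)\zeta\le\min\{1,\kappa-1\}\tau Y_0$, where $Y_0$ is initial output. Recall that output never falls below $Y_0$. Once $I\le2\varphi$, full treatment gives $\dot I\le(\alpha-2\,\mathrm{Id})I$. It then keeps $I\le2\varphi$, costs at most $2\zeta\le\tau Y$, and eradicates the disease.

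Suppose that a $\tau$-policy with exact allowances $P,Q$ eradicates the disease. Put $x=I+\varphi$ and $Q'=Q+\varphi$, and extend $f$ and $Y$ to $[0,2]^n$ by their formulas. These shifts raise $f_i$ by at most $(\alpha\varphi)_i-2\varphi_i=-\sigma$. With the choice of $\sigma$, this gives
\[
\dot x_i\ge f_i(x;P_i,Q_i')+\sigma,\qquad\sum_iN_i(P_i+Q_i')+2\zeta\le\kappa\tau Y(x).
\]
Let $H=3+\max_i\sum_j\alpha_{ij}$. Sample $x$ at steps of length $\Delta$, average the allowances over each step, and round everything up to multiples of $\Delta^2$. Since $f_i$ is convex in the allowances, for small $\Delta$ we obtain a finite sequence of grid points $(x^l,P^l,Q^l)\in[0,2]^{3n}$ with $x^0\ge I(0)$, with last state at most $2\varphi$, and with
\[
f_i(x^l;P^l_i,Q^l_i)+\frac\sigma2\le\frac{x_i^{l+1}-x_i^l}{\Delta},\qquad\|x^{l+1}-x^l\|_\infty\le H\Delta,\qquad\sum_iN_i(P^l_i+Q^l_i)+\zeta\le\kappa\tau Y(x^l).
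\]
Conversely, for small $\Delta$ the linear interpolation of any such sequence is a supersolution whose allowances cost at most $\kappa\tau Y(x)$. The true trajectory under these allowances lies below it. We thus get a $\kappa\tau$-policy which reaches $I\le2\varphi$, and which can be continued to eradication.

In both directions the errors are at most $C\Delta$, where $C\ge1$ comes from the Lipschitz constants and is polynomial in $H$, $\kappa\tau$ and $\sum_iN_i$. It suffices that $C\Delta\le\min\{\sigma/4,\zeta\}$, so $\Delta$ needs only polynomially many bits. A nondeterministic machine can guess and check the sequence one step at a time in polynomial space. Nondeterministic polynomial space equals PSPACE (Savitch, 1970), and our last result follows.

\begin{proposition}\label{p:complexity}
Fix a rational $\kappa\ge1$. The problem $\textsc{Erad}_\kappa$ is NP-hard, and it is PSPACE-hard if $\kappa<2$. Both statements hold already for one-way economies with $\mathcal R_0<1.01$. If $\kappa>1$, the problem can be solved in polynomial space for all economies with $\mathcal R_0<2$. It is therefore PSPACE-complete for $1<\kappa<2$.
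\end{proposition}

The hardness carries over to social cost when $\rho$ is part of the input. Given $\chi\ge1$, take $\rho=1/(3\chi K^{20M+6})$ in the first reduction. The infimum of $\mathcal C$ over $\tau$-policies is at most $K^{20M+6}$ for a true formula, and exceeds $\chi K^{20M+6}$ for a false one. It is thus PSPACE-hard to approximate within any constant factor.

\section{Conclusion}\label{s:conc}

In a single population, a disease that can be eradicated under a given tax ceiling can be eradicated along a steady recovery. With $n$ groups this remains true if the ceiling is multiplied by $n$, and the factor cannot be improved by more than a logarithm. With any constant factor the planner may need exponentially many recessions, even in one-way economies where an exogenous budget would call for none.

Our examples are worst cases. Their group sizes, transmission rates and time scales span many orders of magnitude, their tax ceilings are very low, and most of the population is initially infected. Their contacts are not reciprocal, and the government can neither save nor borrow. We do not know whether the bounds persist under reciprocal contacts or with parameters of polynomial magnitude. It is also open whether the logarithm in Proposition \ref{p:main} can be removed, and whether PSPACE-hardness extends to factors of two or more.

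\section*{References}

\begin{enumerate}
\itemsep -0.1cm
\item Anderson, S.T., Laxminarayan, R., Salant, S.W. (2012). Diversify or focus? Spending to combat infectious diseases when budgets are tight, Journal of Health Economics 31, 658--675
\item Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M. (1998). Proof verification and the hardness of approximation problems, Journal of the ACM 45, 501--555
\item Bienstock, D., Seymour, P. (1991). Monotonicity in graph searching, Journal of Algorithms 12, 239--245
\item B\"ottcher, L., Woolley-Meza, O., Ara\'ujo, N.A.M., Herrmann, H.J., Helbing, D. (2015). Disease-induced resource constraints can trigger explosive epidemics, Scientific Reports 5, 16571
\item Drakopoulos, K., Ozdaglar, A., Tsitsiklis, J.N. (2014). An efficient curing policy for epidemics on graphs, IEEE Transactions on Network Science and Engineering 1, 67--75
\item Drakopoulos, K., Ozdaglar, A., Tsitsiklis, J.N. (2017). When is a network epidemic hard to eliminate?, Mathematics of Operations Research 42, 1--14
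\item Gilbert, J.R., Lengauer, T., Tarjan, R.E. (1980). The pebbling problem is complete in polynomial space, SIAM Journal on Computing 9, 513--524
\item La Torre, D., Malik, T., Marsiglio, S. (2020). Optimal control of prevention and treatment in a basic macroeconomic-epidemiological model, Mathematical Social Sciences 108, 100--108 (arXiv:1910.03383)
\item Lajmanovich, A., Yorke, J.A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population, Mathematical Biosciences 28, 221--236
\item LaPaugh, A.S. (1993). Recontamination does not help to search a graph, Journal of the ACM 40, 224--245
\item Preciado, V.M., Zargham, M., Enyioha, C., Jadbabaie, A., Pappas, G.J. (2014). Optimal resource allocation for network protection against spreading processes, IEEE Transactions on Control of Network Systems 1, 99--108
\item Raz, R. (1998). A parallel repetition theorem, SIAM Journal on Computing 27, 763--803
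\item Rowthorn, R., Laxminarayan, R., Gilligan, C.A. (2009). Optimal control of epidemics in metapopulations, Journal of the Royal Society Interface 6, 1135--1144
\item Rowthorn, R., Toxvaerd, F. (2012). The optimal control of infectious diseases via prevention and treatment, CEPR Discussion Paper 8925
\item Savitch, W.J. (1970). Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4, 177--192
\item Smith, H.L. (1995). Monotone dynamical systems (American Mathematical Society: Providence)
\item Stockmeyer, L.J., Meyer, A.R. (1973). Word problems requiring exponential time, Proceedings of the Fifth ACM Symposium on Theory of Computing, 1--9
\item Yi, Y., Shan, L., Wang, S., Par\'e, P.E., Johansson, K.H. (2026). Efficient algorithms for dynamic curing and network design in SIS epidemic processes, IEEE Transactions on Network Science and Engineering 13 (arXiv:2211.06028)
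\end{enumerate}

\end{document}
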